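# Spectral edges and rigid eigenvalues of Gaussian matrices from a nearly logarithmic seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many random bits it takes to reproduce the eigenvalues of a Gaussian random matrix. Let $P$ be any symmetric $d\times d$ matrix whose entries are polynomials of fixed degree in $n$ Gaussian variables. Limited independence gives a seed of $O(\log d\log n)$ bits. We give one explicit generator, oblivious to $P$, whose seed has $O(\log(nd)(\log\log(nd))^2)$ bits at any constant accuracy.

The generator has two guarantees, both up to an additive error that is a small fraction of the norm of $P$ (measured by a logarithmic moment). First, if the Gaussian spectrum stays in a set except with polynomially small probability, then the pseudorandom spectrum stays near that set. Second, if the Gaussian eigenvalues concentrate to within an inverse polylogarithmic fraction of the norm, then every eigenvalue is reproduced, index by index.

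As a result, a nearly logarithmic seed suffices for the Bai–Yin bounds with their sharp constants, for the whole spectrum of a bi-linear sketch $GAG^T$ of at least polylogarithmic size, and for strong asymptotic freeness in probability.

## 1 Introduction

A streaming algorithm cannot afford to store its own sketching matrix, so it regenerates the entries from a short seed. Its analysis, on the other hand, usually rests on a theorem about the spectrum of a truly Gaussian matrix. Andoni and Nguyễn [AN13] met this difficulty when they showed that the sketch $GAG^T$ preserves the heavy eigenvalues of $A$. They resolved it by going through the proof of the Bai–Yin law [BY93] and checking that $\Theta(\epsilon^{-2}\log^2 n)$-wise independence is enough.

This approach has a natural limit. The trace method locates the spectral edge of a $d\times d$ matrix through moments of order $\log d$. Matching all such moments of $n$ variables takes about $\log d\log n$ bits, whereas the evident lower bound is only $\log n$. One would also like a single generator to which the spectral theorems of Gaussian random matrix theory apply without reopening their proofs.

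In this paper, we give such a generator with a nearly logarithmic seed. We compare the pseudorandom matrix directly with the Gaussian one. Hence sharp constants carry over, and we need no formula for the Gaussian spectrum.

### 1.1 Results

Fix a degree $r\ge2$. Let $n,d\ge1$ and $\epsilon,\delta\in(0,1/2]$, and put
$$L=\ln\frac{nd}{\epsilon\delta},\qquad \nu=2\lceil C_0L/\epsilon\rceil,\qquad p=4\nu,$$
where $C_0$ is a large absolute constant. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$.

A *model* is a real symmetric $d\times d$ matrix $P(x)$ whose entries are polynomials of degree at most $r$ in $x\in\mathbb R^n$. A *scale* for $P$ is any $B>0$ with $\mathbb E\|P(\gamma)\|^p\le B^p$, where $\|\cdot\|$ is the operator norm. Eigenvalues are sorted by value, $\lambda_1\ge\dots\ge\lambda_d$.

**Theorem 1.1. (No new outliers)** *There is an explicit random vector $g\in\mathbb R^n$, depending only on $r,n,d,\epsilon,\delta$ and generated from*
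$$O_r\big(\epsilon^{-1}L\log^2(L/\epsilon)\big)$$
*random bits, with the following property. Let $P$ be a model with scale $B$. Suppose the spectrum of $P(\gamma)$ lies in a nonempty closed set $S$ except with probability $\beta$. Then the spectrum of $P(g)$ lies in $S+[-\epsilon B,\epsilon B]$ except with probability $\delta+O(d^2\sqrt\beta)$.*

Here "explicit" means that $g$ is computable from the seed in time $e^{O_r(L)}$, and each coordinate is computable in space proportional to the seed length. The same vector also reproduces the individual eigenvalues, provided that they are rigid.

**Theorem 1.2. (Every eigenvalue)** *Let $P$ be a model with scale $B$. Suppose there are numbers $m_1\ge\dots\ge m_d$ such that $\max_j|\lambda_j(P(\gamma))-m_j|\le\tau B$ except with probability $\beta$. Then*
$$\max_j|\lambda_j(P(g))-m_j|\le\epsilon B$$
*except with probability $\delta+O\big(\epsilon^{-3}\tau^2L^2+\epsilon^{-1}d^2\sqrt\beta\big)$.*

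The constants in both failure probabilities are absolute. Our first application covers every symmetric matrix with jointly Gaussian entries.

**Corollary 1.1. (Arbitrary mean and covariance)** *Let $X(x)=A_0+\sum_ix_iA_i$ with symmetric $A_i$, and let $\sigma_*=\max_{\|u\|_2=1}\|\sum_iu_iA_i\|$. With probability $1-O(\delta)$,*
$$\lambda_1(X(g))\le\mathbb E\lambda_1(X(\gamma))+\epsilon\,\mathbb E\|X(\gamma)\|+O(\sigma_*\sqrt L),$$
$$\max_j|\lambda_j(X(g))-\mathbb E\lambda_j(X(\gamma))|\le\epsilon\,\mathbb E\|X(\gamma)\|+O\Big(\sigma_*\sqrt{L^3/(\epsilon\delta)}\Big).$$

The term $\sigma_*\sqrt L$ is the usual Gaussian deviation at failure probability $e^{-L}$. For a Gaussian Wigner matrix of constant norm, $\sigma_*=O(d^{-1/2})$. When this term is negligible, the bounds from free probability in [BBvH23] hold for $g$ with their leading constants, up to the $\epsilon$ error.

In the next two statements, $G$ and $\Gamma$ are the vectors $g$ and $\gamma$, taken independent and arranged as $t\times N$ matrices. We take $n=tN$, with $d=k$ in the first statement and $d=t$ in the second.

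**Corollary 1.2. (Bai–Yin bounds)** *Let $U$ be a fixed $N\times k$ matrix with orthonormal columns, and let $\alpha=\sqrt{k/t}\le1$. With probability $1-O(\delta)$, every squared singular value of $GU/\sqrt t$ is within $O(\epsilon\alpha+\sqrt{L/t}+L/t)$ of the interval $[(1-\alpha)^2,(1+\alpha)^2]$.*

**Corollary 1.3. (Bi-linear sketches)** *Let $A$ be a fixed symmetric $N\times N$ matrix. With probability $1-O(\delta+L^3/(\epsilon^3t))$, for all $j\in[t]$,*
$$\big|\lambda_j(GAG^T/t)-\lambda_j(\Gamma A\Gamma^T/t)\big|\le O(\epsilon)\big(\|A\|+\|A\|_F/\sqrt t\big).$$

**Corollary 1.4. (Strong convergence)** *For every fixed $a$, one can generate an $a$-tuple $X^N$ of Hermitian $N\times N$ matrices from $O(\log N(\log\log N)^3)$ bits so that the following holds. Let $Y^N$ be an independent $a$-tuple of independent normalized GUE matrices. Let $D^N$ be any deterministic tuples of $N\times N$ matrices with uniformly bounded norms. Then, for every self-adjoint noncommutative polynomial $Q$,*
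$$\max_j\big|\lambda_j(Q(X^N,D^N))-\lambda_j(Q(Y^N,D^N))\big|\to0\quad\text{in probability.}$$

Thus the strong asymptotic freeness theorems of [HT05, Mal12] hold for $X^N$, with convergence in probability.

For constant $\epsilon$ and $d,1/\delta\le n^{O(1)}$, the seed length in Theorem 1.1 is optimal up to $O((\log\log n)^2)$. Indeed, suppose there are at most $n/2$ seeds. Then a projection $\Pi$ of rank $\lceil n/2\rceil$ annihilates every output, while the model $2\|\Pi x\|_2^2/n$ concentrates at $1$ under $\gamma$.

We do not claim to reproduce fluctuations below the scale $\epsilon B$, or the distribution of eigenvalues that are not rigid.

### 1.2 Related work

**Limited independence.** Polylogarithmic seeds for subspace embeddings appear in [AN13, NN13, CDDR24]. For spectral sparsification, [DMVZ20] gives upper and lower bounds on the independence needed. To our knowledge, limited independence, with its $\log d\log n$ seed, was the best available method for statements as general and as sharp as Theorems 1.1 and 1.2. The additive scale in Corollary 1.3 is the one that arises in the optimal eigenvalue sketch of [SW23].

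**Shorter seeds.** Apart from a final normalization, our generator is the product of sign matrices with gradually increasing independence that Kane, Meka and Nelson [KMN11] used for the Johnson–Lindenstrauss lemma. Related recursions appear in [GKM15, KM15]. Our contribution is its spectral analysis.

Matrix samplers [GLSS18, XZ25] give Chernoff-type upper bounds for averages of bounded matrices with few bits, but they do not locate the spectrum. Sharp edges have been derandomized for particular models built from graph lifts [MOP20, OW20]. Wang, Lau and Zhou [WLZ26] derandomize the inequalities of [BBvH23] by algorithms that read the coefficient matrices. A sketch must be chosen before its input is seen.

### 1.3 Techniques

We apply dimensionality reduction to the random variables themselves. One step substitutes $x=R^Tz$, where $R$ is a sign matrix with $t\approx\sqrt n$ rows. We can afford only $O(q)$-wise independence in $R$, with $q\log t$ nearly logarithmic. Yet we must preserve the trace of a product of about $\log d$ matrices, whose degree in $R$ can be far above $q$.

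After averaging over $z$, this trace becomes a sum of tensor contractions. We expand them around $R^TR=I$. Terms of low degree in $R$ are handled by limited independence, so the difficulty is to bound all the others.

For a term of high degree, we cut the product at the first point where about $q$ indices have been contracted against error factors. Cauchy–Schwarz then replaces the part after the cut by the mirror image of the part before it. Each index left dangling at the cut is now joined to its own mirror image, like a rung of a ladder. If few rungs carry an error factor, the ladder has low degree and is small. If many do, each one supplies a small operator norm, and these norms multiply.

Controlling high-order terms through low-order ones is in the spirit of the scalar inequalities of [GY20]. We measure tensors by their flattenings, as in the theory of matrix chaos [HP93, BLNvH25]. We show that flattenings survive a step by sketching one side at a time, which is how [AN13] analyze $GAH^T$.

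## 2 Preliminaries

We write $\|\cdot\|_{L_u}$ for the $L_u$ norm of a random variable, or of the operator norm of a random matrix. Constants $C_r$ depend only on $r$ and may change from line to line.

**Definition 2.1.** *A tensor of order $s$ and size $d$ is a family $T=(T_{i_1\dots i_s})$ of real $d\times d$ matrices. Its $s$ index positions are called legs, and $T(x)=\sum T_{i_1\dots i_s}x_{i_1}\cdots x_{i_s}$.*

*A flattening of $T$ is the block matrix obtained by using some legs as row indices and the rest as column indices. A block is a nonempty set of an even number of legs that have the same index set. To contract a block is to set its indices equal and sum over their common value.*

*Let $\operatorname{fl}(T)$ be the largest operator norm obtained by contracting some disjoint blocks, possibly none, and then flattening.*

The product of tensors is $(TT')_{i,i'}=T_iT'_{i'}$, and $(T\otimes T')_{i,i'}=T_i\otimes T'_{i'}$. Transposition acts on each matrix $T_i$.

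**Lemma 2.1.** *We have $\operatorname{fl}(T^T)=\operatorname{fl}(T)$ and $\sum_i\|T_i\|_F^2\le d\operatorname{fl}(T)^2$. Both $\operatorname{fl}(TT')$ and $\operatorname{fl}(T\otimes T')$ are at most $\operatorname{fl}(T)\operatorname{fl}(T')$.*

*Proof.* The first claim is immediate. The second follows from the flattening that has only $d$ columns.

For the product, fix the blocks and the flattening, and first contract the blocks that lie within one factor. For each shared block, make its legs column legs of $T$ and row legs of $T'$, and keep only the entries in which their indices agree. This gives submatrices $F$ and $F'$ of flattenings of the two contracted factors. Up to a reordering of indices, the required matrix is $(F\otimes I)(I\otimes F')$, whose norm is at most $\|F\|\|F'\|$.

Finally, $T\otimes T'=(T\otimes I)(I\otimes T')$, and tensoring with $I$ does not change $\operatorname{fl}$. ∎

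We use two standard facts.

**Fact 2.1.** [Tre13, Theorem 8.2] *Let $\phi$ be entire and bounded by $H$ on the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$. Then some polynomial of degree at most $\nu$ is within $2H\rho^{-\nu}/(\rho-1)$ of $\phi$ on $[-1,1]$.*

**Fact 2.2.** *Suppose $P$ is $\kappa$-Lipschitz from the Euclidean norm to the operator norm on a set of Gaussian measure $1-\beta_0$. Then there are $m_1\ge\dots\ge m_d$ such that $\max_j|\lambda_j(P(\gamma))-m_j|\le\kappa u$ except with probability $\beta_0+2de^{-u^2/2}$. If $\beta_0=0$, one may take $m_j=\mathbb E\lambda_j(P(\gamma))$.*

Fact 2.2 follows from Weyl's inequality, Lipschitz extension of each eigenvalue, and Gaussian concentration.

**The generator.** Choose a large constant $A_r$. Then choose an even integer $K=\Theta_r(\nu)$ with a sufficiently large implied constant, and put $M=\max(\lceil e^{A_rL}\rceil,K^{200r})$. In particular, we may assume
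$$K\ge\max(A_r,16r,2r\nu),\qquad \max(nM,d^2)\le2^K.$$

Let $n_0=nM$. As long as $n_{i-1}\ge K^{200r}$, let $n_i$ be the least odd integer that is at least $\sqrt{n_{i-1}}$. This defines $n_1,\dots,n_b$, all at least $K^{100r}$. Since $n_i\le n_{i-1}^{2/3}$, we have $2^b\le K^2$. Draw the following independently:

- for each $i\in[b]$, an $n_i\times n_{i-1}$ matrix $R_i$ with $16rq_i$-wise independent uniform entries $\pm1/\sqrt{n_i}$, where $q_i=\lceil A_rK\log K/\log n_i\rceil\le K^2$;
- a vector $y_b\in\{\pm1\}^{n_b}$ with $rK$-wise independent uniform entries.

Set $y_{i-1}=R_i^Ty_i$ and $y=y_0$, and index the coordinates of $y$ by $[n]\times[M]$. Let $\omega(\cdot)$ denote the mean square of the coordinates of a vector. The output is
$$g=\frac{Vy}{\sqrt{\omega(y)}},\qquad (Vy)_i=\frac1{\sqrt M}\sum_{a=1}^My_{(i,a)}.$$
Up to a common factor, the coordinates of each $y_i$ are odd integers. So $\omega(y)>0$, and $g$ is an integer vector times the square root of a rational number.

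With the standard sample spaces [ABI86], each $R_i$ and the vector $y_b$ take $O_r(K\log K)$ bits. The total is $O_r(K\log^2K)$, as claimed. Each coordinate of $y$ is a nested sum whose indices occupy $O_r(L)$ bits in all. This gives the stated time and space bounds.

A star, as in $R_i^*$, $y_i^*$ and $g^*$, denotes the same construction with fully independent signs. The next lemma is proved in Appendix A.

**Lemma 2.2.** *The fully independent construction has the following properties.*

(a) *For all $i$ and $2\le u\le K^2$, we have $\|\omega(y_i^*)-1\|_{L_u}\le K^{-2}$.*

(b) *For all $i$ and $m\le rK$, there are numbers $c_\pi$, indexed by the partitions of $[m]$ into even parts, such that $\sum_\pi|c_\pi|\le m^{4m}$ and*
$$\mathbb E\prod_{l=1}^m(y_i^*)_{j_l}=\sum_\pi c_\pi\,\mathbf 1[j\text{ is constant on each part of }\pi].$$

(c) *There is a coupling with $\|g_i^*-\gamma_i\|_{L_u}\le O(\sqrt n\,u^2M^{-1/4})$ for all $i\in[n]$ and $u\ge2$.*

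## 3 Traces of long products

In this section, we show that $y$ and $y^*$ give nearly the same expected trace to long products, once a rare event is removed. Removing an event is necessary, because the factors are unbounded and one bad seed can dominate a high moment.

We first study one step. Until Section 3.4, let $q\le K^2$ and $t\ge K^{100r}$. Let $R$ be a matrix with $t$ rows and $16rq$-wise independent uniform entries $\pm1/\sqrt t$. We regard its row and column index sets as different sets. All tensors initially have their legs indexed by the columns of $R$.

### 3.1 Diagrams

**Definition 3.1.** *A diagram $D$ on a tensor $T$ consists of disjoint blocks of legs, each of one of three kinds:*

- *a plain block is contracted directly;*
- *a sketched block is contracted after $R$ is applied to each of its legs;*
- *a centered block is a pair of legs contracted against the matrix $R^TR-I$.*

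*Each remaining leg is either left plain or sketched by applying $R$. The resulting tensor is denoted $D(R)$.*

A diagram is *closed* if every leg lies in a block. Its *degree* is the number of non-plain legs, which bounds its degree as a polynomial in $R$. A block is *small* if it is centered, or if it is sketched and has at least four legs. A closed diagram is *reduced* if all its non-plain blocks are small.

We will repeatedly use the identity
$$\text{sketched pair}=\text{plain pair}+\text{centered pair}.\tag{1}$$

**Lemma 3.1.** *Let $D$ be a closed diagram on $T$ of degree $m$, with $w$ legs in small blocks. Then*
$$\|\mathbb ED(R^*)\|\le m^{2m}t^{-w/4}\operatorname{fl}(T).$$

*Proof.* Write $R^*=(\xi_{ji})/\sqrt t$, and let $\rho$ be the partition of the non-plain legs into their blocks. A block $e\in\rho$ contributes the factor
$$t^{-|e|/2}\sum_{j_e\in[t]}\ \prod_{l\in e}\xi_{j_ei_l}.$$
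For a centered pair, each product has its mean subtracted.

Apply the moment–cumulant formula. A joint cumulant of $c$ of the signs vanishes unless $c$ is even and they are all the same variable. In that case its absolute value is at most $c!$, since $|\log\cosh z|\le1$ on the unit disk. We obtain a sum over partitions $\pi$ of the $m$ legs into even parts, with both indices $j$ and $i$ constant on each part. By inclusion–exclusion, centering removes exactly the partitions that have a centered pair as a part. The absolute values of the coefficients sum to at most $m^{2m}$.

Fix $\pi$. The sum over the indices $i$ is a full contraction of $T$, so its norm is at most $\operatorname{fl}(T)$. The sum over the indices $j$, with the normalization, gives a factor $t^{1-c/2}$ for each part of size $c$ in the join $\rho\vee\pi$.

A part of size two is a pair in both $\rho$ and $\pi$, so it is not a small block. Every other part has $c\ge4$ and contributes at most $t^{-c/4}$. These other parts contain all $w$ legs of the small blocks. ∎

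Suppose $D$ is reduced, has degree $m\le8rq$, and $\operatorname{fl}(T)\le1$. Then $D\otimes D$ is a reduced diagram on $T\otimes T$. Its degree is at most $16rq$, so its expectation is the same under $R$ and $R^*$. By Lemma 3.1, this expectation has norm at most $(2m)^{4m}t^{-m/2}\le t^{-m/4}$. Therefore
$$\|\operatorname{tr}D(R)\|_{L_2}\le d\,t^{-m/8},\qquad\|v^TD(R)v\|_{L_2}\le\|v\|_2^2\,t^{-m/8},\tag{2}$$
where $d$ is the size of $T$ and $v$ is any fixed vector.

### 3.2 Dimensionality reduction for one factor

Let $\mathcal T$ be a finite family of tensors of size $d$ and order at most $r$, each with $\operatorname{fl}(T)\le1$.

**Lemma 3.2.** *There is an event $\Omega$ with $\Pr[\Omega^c]\le C_r|\mathcal T|d^2t^{-q/2}$ on which the following hold for all $T\in\mathcal T$.*

(a) *Every diagram $D$ on $T$, $T^TT$, $TT^T$ or $T\otimes T$ that has a small block satisfies $\operatorname{fl}(D(R))\le t^{-1/8}$.*

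(b) *Applying $R$ to any subset of the legs of $T$ gives a tensor with $\operatorname{fl}\le2$.*

*Proof.* Let $\Omega$ be the event (a). Contracting further legs of a diagram gives another diagram, so it suffices to bound flattenings.

Let $F$ be a flattening of $D(R)$, where $D$ is a diagram with a small block on one of the four tensors, say $U$. Then $\operatorname{tr}(FF^T)^q$ is the trace of a closed diagram on $(UU^T)^q$. This diagram has degree at most $4rq$ and has at least $4q$ legs in small blocks. Lemmas 2.1 and 3.1 and Markov's inequality give
$$\Pr[\|F\|>t^{-1/8}]\le t^{q/4}\cdot d^2(4rq)^{8rq}t^{-q}\le d^2t^{-q/2}.$$
There are at most $C_r|\mathcal T|$ choices of $F$, which gives the bound on $\Pr[\Omega^c]$.

We now deduce (b) from (a). Any contraction of the partly sketched tensor is a diagram on $T$. If it has a small block, we are done. Otherwise, use (1) to make all its blocks plain, at an error of at most $2^rt^{-1/8}$. A flattening of what remains has the form
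$$F=S_1F_0S_2^T,$$
where $\|F_0\|\le1$ and $S_1,S_2$ are Kronecker products of copies of $R$ and identities.

Let $F_1=F_0S_2^T$. The matrix $F^TF$ is a flattening of a diagram on $T^TT$, and making its sketched pairs plain turns it into $F_1^TF_1$. By (1) and (a),
$$\|F\|^2\le\|F_1\|^2+2^rt^{-1/8}.$$
The same argument on $TT^T$ compares $F_1F_1^T$ with $F_0F_0^T$ and gives $\|F_1\|^2\le1+2^rt^{-1/8}$. Since $t\ge K^{100r}$, part (b) follows. ∎

### 3.3 The reflection lemma

The following is the main lemma. It applies to diagrams whose degree may be far larger than the independence of $R$.

**Lemma 3.3. (Reflection)** *Let $T_1,\dots,T_k\in\mathcal T$, and let $D$ be a reduced diagram on $T_1\cdots T_k$ of degree at least $q$. Then*
$$\mathbb E\big[\mathbf 1_\Omega|\operatorname{tr}D(R)|\big]\le C_r^k\,d\,t^{-q/(16r)}.$$

*Proof.* For $\ell\le k$, call $T_1\cdots T_\ell$ the prefix. Let $w(\ell)$ count the non-plain legs of the prefix whose block has at least two legs in the prefix. Adding a factor increases this count by at most $2r$, and $w(k)\ge q$. So we can fix $\ell$ such that $w=w(\ell)$ satisfies
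$$q\le w<q+2r.$$

*Cutting.* Use (1) to write every centered pair that is not contained in the prefix as a sketched pair minus a plain pair. This gives at most $2^{rk}$ diagrams, and it suffices to bound one of them, $D'$.

Let $o$ range over the assignments of one index to each block that crosses the cut. Then $D'(R)=\sum_oX_oY_o$, where $X_o$ comes from the prefix and $Y_o$ from the remaining factors. The latter involve only plain and sketched blocks. On $\Omega$, Lemmas 2.1 and 3.2(b) therefore give $\sum_o\|Y_o\|_F^2\le4^kd$.

Let $v=\sum_{a=1}^de_a\otimes e_a$, so that $\|v\|_2^2=d$. By Cauchy–Schwarz, on $\Omega$,
$$|\operatorname{tr}D'(R)|^2\le4^kd\sum_o\|X_o\|_F^2=4^kd\cdot v^T\Big(\sum_oX_o\otimes X_o\Big)v.\tag{3}$$

*The ladder.* The matrix $\sum_oX_o\otimes X_o$ is a closed diagram on
$$(T_1\otimes T_1)\cdots(T_\ell\otimes T_\ell).$$
It has two copies of each block contained in the prefix. A crossing block with $a$ legs in the prefix becomes one block of the same kind with $2a$ legs.

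When a crossing block is sketched and $a=1$, the result is a sketched pair inside a single factor $T_l\otimes T_l$. We call such a pair a *rung*. All other non-plain blocks are small, and they have exactly $2w$ legs in total.

Expand every rung by (1). This gives at most $2^{rk}$ reduced diagrams. Let $D''$ be one of them, with $u$ centered rungs.

*Few centered rungs.* Suppose $u\le q$. Then $D''$ has degree $2w+2u$, which lies between $2q$ and $8rq$. By (2),
$$\mathbb E|v^TD''(R)v|\le d\,t^{-q/4}.$$

*Many centered rungs.* Suppose $u>q$. Then at least $q/r$ of the factors $T_l\otimes T_l$ contain a centered rung. Keep these rungs, and write every other centered pair as a sketched pair minus a plain pair. This gives at most $2^{rk}$ terms.

In each term, contract the centered rungs within their own factors, and apply $R$ to the sketched legs. What remains is an ordinary contraction of a product of $\ell$ tensors. On $\Omega$, those that contained a centered rung have $\operatorname{fl}\le t^{-1/8}$ by Lemma 3.2(a). The others have $\operatorname{fl}\le4$ by Lemmas 3.2(b) and 2.1. Using Lemma 2.1 once more, on $\Omega$,
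$$|v^TD''(R)v|\le2^{rk}4^k\,d\,t^{-q/(8r)}.$$

Substituting the two cases into (3) gives
$$\mathbb E\big[\mathbf 1_\Omega|\operatorname{tr}D'(R)|^2\big]\le C_r^k\,d^2\,t^{-q/(8r)}.$$
Taking square roots and summing over $D'$ proves the lemma. ∎

### 3.4 The whole generator

**Lemma 3.4.** *Let $\mathcal T$ be a family of at most $K$ tensors with legs indexed by $[n_0]$. Suppose they have order at most $r$, a common size at most $2^K$, and $\operatorname{fl}\le K$. There is an event $\Omega$ with $\Pr[\Omega^c]\le K^{-10K}$ such that every nonempty product $W$ of at most $K$ members of $\mathcal T$ satisfies*
$$\big|\mathbb E[\mathbf 1_\Omega\operatorname{tr}W(y)]-\mathbb E\operatorname{tr}W(y^*)\big|\le K^{-10K}.$$

*Proof.* First consider one step, in the setting of Lemma 3.2. We claim that every reduced diagram $D$ on a product of $k\le K$ factors satisfies
$$\big|\mathbb E[\mathbf 1_\Omega\operatorname{tr}D(R)]-\mathbb E\operatorname{tr}D(R^*)\big|\le C_r^k|\mathcal T|d^2t^{-q/(16r)}.\tag{4}$$
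Let $m\le rK$ be the degree of $D$. If $m<q$, then $\operatorname{tr}D$ has the same expectation under $R$ and $R^*$. By (2), removing $\Omega^c$ changes it by at most $d\Pr[\Omega^c]^{1/2}$. If $m\ge q$, Lemma 3.3 bounds the first expectation, and Lemma 3.1 bounds the second by $d\,t^{-m/8}$. This proves (4).

Now apply Lemma 3.2 successively to $R_1,\dots,R_b$. Before step $i$, the tensors have had $R_{i-1}\cdots R_1$ applied to all their legs. If the earlier events $\Omega_1,\dots,\Omega_{i-1}$ hold, these tensors have $\operatorname{fl}\le2^{i-1}K\le K^3$. Divide them by $2^{i-1}K$, and let $\Omega_i$ be the event supplied by Lemma 3.2. Define
$$Z_i=\mathbb E_{y_i^*}\operatorname{tr}W(R_1^T\cdots R_i^Ty_i^*).$$

By Lemma 2.2(b) and (1), $Z_i$ is a linear combination of traces of reduced diagrams in $R_i$. The absolute values of the coefficients, including the rescaling, sum to $K^{O_r(K)}$. Replacing $R_i$ by $R_i^*$ and averaging over it turns $Z_i$ into $Z_{i-1}$. Since $n_i^{-q_i}\le K^{-A_rK}$, inequality (4) shows that on $\Omega_1\cap\dots\cap\Omega_{i-1}$,
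$$\big|\mathbb E[\mathbf 1_{\Omega_i}Z_i\mid R_1,\dots,R_{i-1}]-Z_{i-1}\big|\le K^{O_r(K)-A_rK/(16r)}\le K^{-11K},$$
provided $A_r$ is large enough. The conditional probability of $\Omega_i^c$ obeys the same bound.

Let $\Omega=\bigcap_i\Omega_i$ and sum over the $b\le K$ steps. At one end, $Z_0=\mathbb E\operatorname{tr}W(y^*)$. At the other, $W$ has degree at most $rK$, so $Z_b$ is unchanged when $y_b^*$ is replaced by $y_b$. ∎

## 4 Locating the eigenvalues

In this section we prove the results of Section 1.1. By rescaling, we assume until Section 4.4 that $P$ has scale $B=1$.

### 4.1 From models to tensors

The coefficient tensors of $P$ can have large contractions, as in the model $(\|x\|_2^2-n)/\sqrt n$. The averaging and normalization in the definition of $g$ remove this problem.

**Lemma 4.1.** *There are tensors $H_s$ of order $s$, for $0\le s\le r$, with legs indexed by $[n_0]$ and $\operatorname{fl}(H_s)\le C_r$, such that for all $y\ne0$,*
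$$P\big(Vy/\sqrt{\omega(y)}\big)=\sum_{s=0}^r\omega(y)^{-s/2}H_s(y).$$
*Moreover, under the coupling of Lemma 2.2(c),*
$$\|P(g^*)-P(\gamma)\|_{L_p}\le(np)^{O_r(1)}M^{-1/4}.$$

*Proof.* For a partial matching $\mu$ of the legs of $T$, let $T^\mu$ be the contraction along $\mu$. The Hermite expansion of $P$ is $P(x)=\sum_sW_s(x;1)$, where
$$W_s(x;v)=\sum_\mu(-v)^{|\mu|}\,T_s^\mu(x)$$
and each $T_s$ has order $s$ and is invariant under permutations of its legs. Equivalently, $W_s(\cdot\,;v)=e^{-v\Delta/2}T_s(\cdot)$, where $\Delta$ is the Laplacian.

We first bound the flattenings of $T_s$. Let $\gamma^0,\dots,\gamma^s$ be independent copies of $\gamma$. For $\theta$ in the unit ball of $\mathbb R^s$,
$$\mathbb E_{\gamma^0}P\Big(\sum_{a=1}^s\theta_a\gamma^a+\sqrt{1-\|\theta\|_2^2}\,\gamma^0\Big)=\sum_{s'=0}^rW_{s'}\Big(\sum_{a=1}^s\theta_a\gamma^a;\|\theta\|_2^2\Big).$$
The left side has $L_2$ norm at most $1$. The right side is a polynomial of degree at most $r$ in $\theta$, so by interpolation its coefficients have $L_2$ norm at most $C_r$. The coefficient of $\theta_1\cdots\theta_s$ is $s!$ times the multilinear form $T_s(\gamma^1,\dots,\gamma^s)$.

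For any matrices $A_i$, Jensen's inequality bounds both $\|\sum A_i^TA_i\|$ and $\|\sum A_iA_i^T\|$ by $\mathbb E\|\sum\gamma_iA_i\|^2$. Applying this to one leg at a time shows that every flattening of $T_s$ has norm at most $C_r$.

In particular, the monomial coefficients of $P$ have norm at most $C_rn^r$. The coupling bound now follows from Lemma 2.2(c) and Hölder's inequality, applied to each monomial.

Next define $H_s(y)=W_s(Vy;\omega(y))$, which satisfies the stated identity. It is represented by the tensor $\sum_\mu(-1)^{|\mu|}H^{(\mu)}$, where the entry of $H^{(\mu)}$ at $((i_l,a_l))_{l\le s}$ is
$$\Big[(T_s^\mu)_{(i_l)_{l\text{ unmatched}}}\prod_{\{l,l'\}\in\mu}\frac{\mathbf 1[i_l=i_{l'}]}n\Big]\cdot\Big[M^{-s/2}\prod_{\{l,l'\}\in\mu}\mathbf 1[a_l=a_{l'}]\Big].$$

Contract along a family $\pi$ of disjoint blocks, and flatten. The result is the Kronecker product of the corresponding matrices for the two brackets. The first has norm at most $C_rn^{O(r)}$.

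For the second, group the legs into the connected components formed by $\pi$ and $\mu$. A component with $c$ legs contributes $M^{1-c/2}$ to the Frobenius norm if all its legs are contracted, and $M^{(1-c)/2}$ otherwise. Hence the second matrix has norm at most $M^{-1/2}$, unless $\pi$ is a matching and $\mu\subseteq\pi$.

In that remaining case, the contracted tensor does not depend on $\mu$. These terms therefore cancel unless $\pi$ is empty. When $\pi$ and $\mu$ are both empty, the norm is that of a flattening of $T_s$. We conclude that $\operatorname{fl}(H_s)\le C_r+C_rn^{O(r)}M^{-1/2}$, which is bounded by the choice of $M$. ∎

### 4.2 A Chebyshev inequality for the generator

**Lemma 4.2.** *Let $f$ be a real polynomial of degree at most $\nu$ whose coefficients have absolute values summing to at most $K^K$. Then*
$$\Pr\big[|\operatorname{tr}f(P(g))|\ge1\big]\le8\,\|\operatorname{tr}f(P(g^*))\|_{L_4}^2+2^{-K}.$$

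*Proof.* Let $Q(x)=(\operatorname{tr}f(P(x)))^2=\operatorname{tr}\big(f(P(x))\otimes f(P(x))\big)$. Define
$$\widehat Q(y)=\omega(y)^{r\nu}\big(Q(g)+Q(-g)\big)\ge0.$$
Expand $\widehat Q$ by Lemma 4.1. Terms of odd total order cancel, so only nonnegative integer powers of $\omega$ remain. Thus $\widehat Q$ is a linear combination of traces of products of at most $2\nu+r\nu\le K$ tensors from the family
$$\{H_s\otimes I,\ I\otimes H_s\}_{s\le r}\ \cup\ \{\omega I,\ I\}.$$
Here $\omega I$ has order two and $\operatorname{fl}(\omega I)=1$. The absolute values of the coefficients sum to at most $K^{3K}$.

Let $\Omega$ be the event of Lemma 3.4 for this family. By the symmetry of $y^*$, Cauchy–Schwarz and Lemma 2.2(a),
$$\mathbb E[\mathbf 1_\Omega\widehat Q(y)]\le2\,\mathbb E[\omega(y^*)^{r\nu}Q(g^*)]+K^{-7K}\le4\|Q(g^*)\|_{L_2}+K^{-7K}.$$
Applying Lemmas 3.4 and 2.2(a) to $(\omega-1)^K$ also gives
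$$\Pr\big[\Omega\text{ and }|\omega(y)-1|>1/K\big]\le K^K(K^{-2K}+2^KK^{-10K})\le2K^{-K}.$$
If $|\omega(y)-1|\le1/K$ and $Q(g)\ge1$, then $\widehat Q(y)\ge1/2$. The lemma follows from Markov's inequality. ∎

We now pass from polynomials to smoothed eigenvalue counts. Put
$$h=\epsilon/3,\qquad\sigma_0=h/\sqrt{20L},\qquad\eta=e^{-10L}.$$
Let $\zeta$ be a standard normal variable, so that $\Pr[|\sigma_0\zeta|\ge h]\le\eta$. For a Borel set $J$, define $\phi_J(x)=\Pr[x+\sigma_0\zeta\in J]$.

**Lemma 4.3.** *For every Borel set $J$, every $c\in[0,d]$ and every $a\ge1/4$,*
$$\Pr\big[|\operatorname{tr}\phi_J(P(g))-c|\ge a\big]\le\frac{64}{a^2}\,\|\operatorname{tr}\phi_J(P(\gamma))-c\|_{L_4}^2+4\eta.$$

*Proof.* The function $\phi=\phi_J$ is entire, with $|\phi(x+iu)|\le e^{u^2/(2\sigma_0^2)}$. Apply Fact 2.1 to $\phi(16x)$ with $\rho=e^\epsilon$ and $H=e^{O(L)}$. If $C_0$ is large enough, we get a real polynomial $f$ of degree at most $\nu$ with $|f-\phi|\le\eta$ on $[-16,16]$.

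By the extremal property of Chebyshev polynomials, $|f(x)|\le2(|x|/8)^\nu$ outside this interval. So for all real $x$,
$$|f(x)-\phi(x)|\le\eta+3(|x|/8)^\nu.$$
Since $|f|\le2$ on $[-1,1]$, the absolute values of its coefficients sum to $2^{O(\nu)}$.

By Lemma 4.1 and the choice of $M$, we have $\|P(g^*)-P(\gamma)\|_{L_p}\le\sigma_0\eta$. In particular $\|P(g^*)\|_{L_{4\nu}}\le2$. As $\phi$ is $1/\sigma_0$-Lipschitz, Weyl's inequality gives
$$\|\operatorname{tr}f(P(g^*))-\operatorname{tr}\phi(P(\gamma))\|_{L_4}\le d\eta+3d\,4^{-\nu}+d\eta\le5d\eta.\tag{5}$$

Lemma 4.2, applied to the even power $(x/16)^\nu$, shows that $\|P(g)\|<16$ except with probability $8d^28^{-2\nu}+2^{-K}\le2\eta$. When $\|P(g)\|<16$, the event in the statement implies $|\operatorname{tr}f(P(g))-c|\ge a/2$. By (5) and Lemma 4.2 applied to $\frac2a(f-c/d)$, this has probability at most
$$\frac{32}{a^2}\big(\|\operatorname{tr}\phi(P(\gamma))-c\|_{L_4}+5d\eta\big)^2+2^{-K}.$$
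Adding the two probabilities proves the lemma. ∎

### 4.3 Proofs of the main theorems

*Proof of Theorem 1.1.* Let $J=\{x:\operatorname{dist}(x,S)>h\}$. Then $\phi_J\le\eta$ on $S$, and so
$$\|\operatorname{tr}\phi_J(P(\gamma))\|_{L_4}\le d\eta+d\beta^{1/4}.$$
On the other hand, $\phi_J\ge1-\eta$ at every point more than $2h$ away from $S$. A single eigenvalue of $P(g)$ at such a point forces $\operatorname{tr}\phi_J(P(g))\ge1/2$. Lemma 4.3, with $c=0$ and $a=1/2$, bounds the probability of this by $\delta+512d^2\sqrt\beta$. ∎

For Theorem 1.2 we must bound eigenvalue counts without an error of even one, although the counts themselves may fluctuate. The point is that a smoothed count fluctuates by much less than its distance from the bound we need.

*Proof of Theorem 1.2.* Let $\Lambda=(1+\sqrt{20L})/\sigma_0=O(L/\epsilon)$. We may assume $\Lambda\tau\le1$ and $\beta\le1/2$, since otherwise the claim is trivial. As $\|P(\gamma)\|\le2$ with probability at least $3/4$, all $m_i$ lie in $[-3,3]$.

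Fix $x\in h\mathbb Z\cap[-4,4]$. Let $j$ be the number of indices $i$ with $m_i>x$. Define
$$\phi=\phi_{[x+h,\infty)},\qquad\psi=\min(\phi,1-\phi)+\eta.$$

The standard normal density at $v$ is at most $(1+|v|)\Pr[\zeta>|v|]$. It is also at most $\eta$ when $|v|\ge\sqrt{20L}$. Hence $\phi'\le\Lambda\psi$, and $\log\psi$ is $\Lambda$-Lipschitz. It follows that
$$|\phi(u)-\phi(m)|\le2\Lambda\tau\,\psi(m)\qquad\text{whenever }|u-m|\le\tau.\tag{6}$$

Now set
$$c=\sum_{i=1}^d\phi(m_i),\qquad a=\frac14+\sum_{i\le j}(1-\phi(m_i)).$$
Since $\phi(m_i)\le\eta$ for $i>j$, we have
$$\sum_i\psi(m_i)\le a\qquad\text{and}\qquad c+a\le j+\tfrac14+d\eta.$$
By (6) and the hypothesis,
$$\|\operatorname{tr}\phi(P(\gamma))-c\|_{L_4}\le2\Lambda\tau a+d\beta^{1/4}.$$
Lemma 4.3 then shows that, except with probability $4\eta+O(\Lambda^2\tau^2+d^2\sqrt\beta)$,
$$\operatorname{tr}\phi(P(g))<j+\tfrac14+d\eta.$$
Each eigenvalue that is at least $x+2h$ contributes at least $1-\eta$ to this trace. So $P(g)$ has at most $j$ such eigenvalues.

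Take a union bound over the $O(1/\epsilon)$ values of $x$. Given an index $i$, choose the grid point $x\in[m_i,m_i+h)$. For this point $j<i$, and hence
$$\lambda_i(P(g))<x+2h<m_i+\epsilon.$$
The same argument for $-P$ gives the lower bounds. ∎

### 4.4 Proofs of the corollaries

In each case we only need to check a scale and a concentration bound for the Gaussian model.

*Proof of Corollary 1.1.* The map $X$ is $\sigma_*$-Lipschitz. So $\mathbb E\|X(\gamma)\|+O(\sigma_*\sqrt{L/\epsilon})$ is a scale, and Fact 2.2 gives deviations $O(\sigma_*\sqrt L)$ with $\beta=e^{-4L}$. The first bound follows from Theorem 1.1 with $S$ a half-line. The second follows from Theorem 1.2 with the larger scale $\mathbb E\|X(\gamma)\|+\Theta(\sigma_*\sqrt{L^3/(\epsilon^3\delta)})$. ∎

*Proof of Corollary 1.2.* Use the model $P(\Gamma)=U^T\Gamma^T\Gamma U/t-I$. The singular values of $\Gamma U/\sqrt t$ lie in $[1-\alpha-u,1+\alpha+u]$ except with probability $2e^{-tu^2/2}$ [DS01, Theorem II.13]. Integrating this tail gives the scale $O(\alpha+\sqrt{p/t}+p/t)$. Now apply Theorem 1.1 with $u=\Theta(\sqrt{L/t})$. ∎

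*Proof of Corollary 1.3.* We may assume $t\ge p$, since otherwise the probability bound is trivial. Use the model $P(\Gamma)=(\Gamma A\Gamma^T-\operatorname{tr}(A)I)/t$. The Hanson–Wright inequality and a net argument [Ver18] give
$$\|P(\Gamma)\|\le O\big(\|A\|_F\sqrt{t+u}+\|A\|(t+u)\big)/t$$
except with probability $2e^{-u}$. So $B=\Theta(\|A\|+\|A\|_F/\sqrt t)$ is a scale.

The set $\{\|\Gamma A\|\le\|A\|_F+3\sqrt t\|A\|\}$ has Gaussian measure at least $1-e^{-2t}$, and $P$ is $O(B/\sqrt t)$-Lipschitz on it. Fact 2.2 gives $\tau=O(\sqrt{L/t})$ with $\beta=e^{-4L}$. By Theorem 1.2, the eigenvalues of $P(g)$ and $P(\gamma)$ are both within $O(\epsilon B)$ of the same numbers $m_j$. ∎

*Proof of Corollary 1.4.* Represent Hermitian matrices as real symmetric matrices of twice the size, which repeats each eigenvalue. Take $n=aN^2$, $d=2N$ and $\delta=1/N$. Let $r\to\infty$ and $\epsilon\to0$ slowly enough that the seed has the stated length. Form $X^N$ from $g$ in the same way that $Y^N$ is formed from $\gamma$.

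For fixed $Q$ and large $N$, the matrix $Q(Y^N,D^N)$ is a model with scale $O(1)$. It is $O(N^{-1/2})$-Lipschitz in $\gamma$ on the set where all the GUE matrices have norm at most $3$. This set has measure $1-e^{-\Omega(N)}$. Fact 2.2 gives $\tau=O(\sqrt{L/N})$ with $\beta=e^{-4L}$, and Theorem 1.2 completes the proof. ∎

## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4), 1986.

[AN13] A. Andoni and H. L. Nguyễn. Eigenvalues of a matrix in the streaming model. In *SODA*, 2013.

[BBvH23] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[BLNvH25] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[BY93] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 21(3), 1993.

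[CDDR24] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. arXiv:2311.10680.

[DMVZ20] D. Doron, J. Murtagh, S. Vadhan, and D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[GKM15] P. Gopalan, D. M. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. In *FOCS*, 2015.

[GLSS18] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *STOC*, 2018.

[GY20] P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 16, 2020.

[HP93] U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 71(3), 1993.

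[HT05] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.*, 162, 2005.

[KM15] P. K. Kothari and R. Meka. Almost optimal pseudorandom generators for spherical caps. In *STOC*, 2015.

[KMN11] D. M. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. In *RANDOM*, 2011.

[Mal12] C. Male. The norm of polynomials in large random and deterministic matrices. *Probab. Theory Related Fields*, 154, 2012.

[MOP20] S. Mohanty, R. O'Donnell, and P. Paredes. Explicit near-Ramanujan graphs of every degree. In *STOC*, 2020.

[NN13] J. Nelson and H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

[OW20] R. O'Donnell and X. Wu. Explicit near-fully X-Ramanujan graphs. In *FOCS*, 2020.

[SW23] W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. In *STOC*, 2023.

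[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WLZ26] R. Wang, L. C. Lau, and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111.

[XZ25] Z. Xun and D. Zuckerman. Near-optimal averaging samplers and matrix samplers. arXiv:2411.10870.

## A The fully independent construction

Here we prove Lemma 2.2. Write $\omega_i=\omega(y_i^*)$, so that $\omega_b=1$.

*Proof of (a).* Given $y_{i+1}^*$, the coordinates of $y_i^*/\sqrt{\omega_{i+1}}$ are independent weighted sums of signs, each of variance one. Their squares are subexponential with an absolute constant. By Bernstein's inequality, conditionally on $y_{i+1}^*$,
$$\|\omega_i/\omega_{i+1}-1\|_{L_u}\le O(u/\sqrt{n_i}).\tag{7}$$
Iterating gives $\|\omega_i-1\|_{L_u}\le\prod_{j\ge i}(1+O(u/\sqrt{n_j}))-1$. This is at most $K^{-2}$, because $u\le K^2$, $n_j\ge K^{100r}$ and $b\le K$. ∎

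*Proof of (b).* The cases $m\le1$ are immediate, so let $m\ge2$. The law of $y_i^*$ is invariant under permutations and sign changes of its coordinates. Hence the moment depends only on the partition $\rho$ of $[m]$ that records which of the $j_l$ are equal. Call it $\chi(\rho)$; it vanishes if $\rho$ has an odd part. Hölder's inequality, Khintchine's inequality and (a) give $|\chi(\rho)|\le(2m)^{m/2}$.

By Möbius inversion on the partition lattice, $\chi(\rho)=\sum_{\pi\le\rho}c_\pi$, where
$$c_\pi=\sum_{\pi'\le\pi}\operatorname{Möb}(\pi',\pi)\,\chi(\pi').$$
If $\pi$ has an odd part, then so does each of its refinements, and so $c_\pi=0$. There are at most $m^m$ partitions, and the Möbius function is at most $m!$ in absolute value. Thus $\sum_\pi|c_\pi|\le m^{3m}(2m)^{m/2}\le m^{4m}$. ∎

*Proof of (c).* Condition on $y_1^*$, and let $x=Vy^*/\sqrt{\omega_1}$. The coordinates of $x$ depend on disjoint sets of independent signs. Each has the form $\sum_l\alpha_l\xi_l$, with $\sum\alpha_l^2=1$ and $\sum\alpha_l^4\le1/M$.

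Embed each coordinate in its own Brownian motion $\mathcal B$, by waiting successively for displacements of size $|\alpha_l|$. Then $x_i=\mathcal B_\theta$ for the stopping time $\theta=\sum_l\alpha_l^2\theta_l$, where the $\theta_l$ are independent exit times from $[-1,1]$. These have mean one and exponential tails, so $\|\theta-1\|_{L_u}=O(u/\sqrt M)$.

Put $\gamma_i=\mathcal B_1$. The difference $\mathcal B_\theta-\mathcal B_1$ is a stochastic integral with quadratic variation $|\theta-1|$. The Burkholder–Davis–Gundy inequality gives
$$\|x_i-\gamma_i\|_{L_u}=O(uM^{-1/4}).$$

It remains to compare $x$ with $g^*$. We have $x=g^*\sqrt{\omega_0/\omega_1}$, and therefore
$$|g_i^*-x_i|\le|g_i^*|\cdot|\omega_0/\omega_1-1|.$$
Given the absolute values of the coordinates of $y^*$, the variable $g_i^*$ is a weighted sum of independent signs with variance at most $n$. So $\|g_i^*\|_{L_{2u}}\le\sqrt{2un}$. Combining this with (7) and Hölder's inequality gives $\|g_i^*-x_i\|_{L_u}=O(\sqrt n\,u^{3/2}M^{-1/2})$, which completes the proof. ∎
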